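# Geometric ergodicity with polynomial time constants for typical data from generalised linear mixed models with well-conditioned attractive random effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a general link function, the conditional distribution of the random effects in a generalised linear mixed model can be multimodal, and geometric ergodicity alone says little about the cost of simulating it. We bound this cost when the $n$ Gaussian random effects have non-negative partial correlations, on an arbitrary graph, and the data are generated by the model. With probability at least $1-\epsilon$, the single-site Gibbs sampler is geometrically ergodic with time constant at most $(Cn\kappa/\epsilon)^{80\kappa(8+\log\kappa)}$. Here $C$ is universal and $\kappa$ is the norm of the standardised covariance matrix. The bound is polynomial for bounded $\kappa$, and it is the same for every exponential family and every increasing link. For atypical data the time constant can be exponential in $n$. We deduce corresponding bounds for Monte Carlo likelihood and, under additional smoothness, for the spectral gaps of random walk Metropolis and Langevin-Hastings algorithms.

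**Keywords:** conditional autoregression; conditional simulation; generalised linear mixed model; geometric ergodicity; Gibbs sampler; monotone likelihood ratio.

**MSC2020:** 65C05, 65C40, 62J12, 60K35

## 1 Introduction

Prediction and likelihood inference in a generalised linear mixed model (GLMM) require simulation of the random effects given the data (Diggle *et al.*, 1998). Christensen *et al.* (2001) proved that a truncated Langevin-Hastings algorithm is geometrically ergodic for this task, whatever the exponential family and the increasing link. Their theorem gives no rate. A general link need not give a log-concave likelihood, and it is then unclear whether conditional simulation is feasible when the number of random effects is large.

We show that conditional simulation takes polynomial time for the same class of likelihoods, under three conditions: the random effects have non-negative partial correlations, their standardised covariance matrix has bounded norm, and the data come from the model. This covers every proper conditional autoregression with a fixed non-negative dependence parameter. There is no restriction on the graph or on the information in the observations, and the parameter need not be small.

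Later results on geometric ergodicity for GLMMs, such as Roy and Zhang (2023), remain qualitative. The quantitative theory typically requires log-concavity (Ascolani, Lavenant and Zanella, 2024), weak interaction (Bauerschmidt and Bodineau, 2019), conditionally independent groups (Ascolani, Roberts and Zanella, 2024), or enough data to make the posterior locally log-concave (Altmeyer, 2022). Bandeira *et al.* (2022) give examples with Gaussian priors where local algorithms fail from a cold start.

The closest work concerns binary fields. Rebeschini and van Handel (2015, Theorem 5.12) show, without a rate, that noisy observation preserves the mixing property of a monotone field. El Alaoui *et al.* (2023) use the FKG inequality to show that Gaussian observations reduce boundary influence on average. From this they obtain polynomial-time sampling for random field Ising models on $\mathbb Z^d$ under a spatial mixing assumption. Han (2026) treats graphs of bounded degree under conditions on the field, or on spatial mixing and volume growth. Our argument uses no geometry of the graph. It rests on an inequality which, to our knowledge, is new: one monotone observation, however informative, slows an attractive Gibbs sampler on average by at most a constant factor.

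Section 2 specifies the models and algorithms. Section 3 contains the inequality, the convergence bounds and two lower bounds. Section 4 concerns likelihood computation and priors on the parameters, and Section 5 discusses the limits of the results.

## 2 Background

### 2.1 Generalised linear mixed models with attractive random effects

Let $S=(S_1,\ldots,S_n)^{\mathrm T}\sim N(0,\Sigma)$. Given $S$, let $Y_1,\ldots,Y_n$ be independent, with densities $f_i(y|S_i)$ on sets $\Omega_i\subseteq\mathbb R$. The words increasing and decreasing are used in the weak sense, and vectors are ordered coordinatewise. We assume the following.

**(A)** Each $f_i(y|s)$ is positive and continuous in $s$, and $f_i(y'|s)/f_i(y|s)$ is increasing in $s$ whenever $y<y'$.

**(B)** The matrix $\Sigma$ is invertible, and the off-diagonal entries of $\Sigma^{-1}$ are non-positive.

In a GLMM, $f_i$ is an exponential family density with mean $g^{-1}(s+d_i^{\mathrm T}\beta)$, where $g$ is a continuous increasing link, $d_i$ is a vector of covariates and $\beta$ is the regression parameter. The canonical parameter increases with the mean, so (A) always holds. A site without data is represented by a one-point set $\Omega_i$. In the following examples the likelihood is generally not log-concave.

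(i) Binary data where $g^{-1}$ is a Student or Cauchy distribution function.

(ii) Logit or probit data subject to misclassification.

(iii) Poisson, gamma or normal data with a general increasing mean function, for example a saturating one.

Rescaling $S_i$ preserves (A) and (B), so we standardise the conditional variances to one. Then
$$\Sigma^{-1}=I-B,\qquad \kappa=\|\Sigma\|=1/(1-\|B\|),$$
where $B=(b_{ij})$ has zero diagonal and contains the partial correlations $b_{ij}\ge0$. The second identity follows from the Perron-Frobenius theorem. Norms without subscript are Euclidean or operator norms. The condition number of $\Sigma$ lies between $\kappa$ and $2\kappa$.

A proper conditional autoregression has precision proportional to $D-\rho W$, where $W$ is a symmetric non-negative weight matrix with zero diagonal, $D$ is the diagonal matrix of its row sums, and $0\le\rho<1$. In that case $\kappa=1/(1-\rho)$ on every graph.

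We write $\pi_y$ for the distribution of $S$ given $Y=y$. Until Section 4, $\beta$ and $\Sigma$ are known.

### 2.2 Description of algorithms

#### 2.2.1 Single-site Gibbs sampler

Each site has a Poisson clock of rate one. When clock $i$ rings, $s_i$ is replaced by a draw from the density proportional to
$$\exp\{-(x-\eta_i)^2/2\}f_i(y_i|x),\qquad \eta_i=\sum_j b_{ij}s_j. \tag{1}$$
We denote the transition kernel by $P_t^y$. A run of length $t$ uses $nt$ updates on average.

#### 2.2.2 Random walk Metropolis and Langevin-Hastings algorithms

Write $S=K\Gamma$, where $K$ is square and $KK^{\mathrm T}=\Sigma$. The conditional density of $\Gamma$ is proportional to $\exp\{-\|\gamma\|^2/2+\Phi(\gamma)\}$, where $\Phi(\gamma)=\sum_i\log f_i(y_i|(K\gamma)_i)$. The two algorithms use the Metropolis-Hastings rule with the respective proposals
$$N(\gamma,hI)\qquad\text{and}\qquad N\big((1-h/2)\gamma+(h/2)\nabla\Phi(\gamma),\,hI\big).$$

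## 3 Geometric ergodicity

Let $V(s)=1+\|s\|_1$. We call the Gibbs sampler geometrically ergodic with time constant $\tau$ if
$$\sup_{|\chi|\le V}\big|P_t^y\chi(s)-\pi_y(\chi)\big|\le\tau V(s)e^{-t/\tau},\qquad s\in\mathbb R^n,\ t\ge0. \tag{2}$$
The spectral gap of a reversible algorithm is the infimum of the ratio of its Dirichlet form to the variance. A positive gap gives a central limit theorem in stationarity for every square integrable $\chi$, with asymptotic variance at most $2\operatorname{Var}(\chi)/\mathrm{gap}$ (Kipnis and Varadhan, 1986).

Section 3.1 bounds the effect of deleting one observation. In Section 3.2 we delete the observation at a site, so that the Gaussian prior contracts differences there, and then repeat the argument at the neighbours. Recursions which modify the model one vertex at a time are familiar from Weitz (2006). Comparison of extremal chains and the use of increasing densities are standard tools; see Mossel and Sly (2013) and Peres and Winkler (2013).

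### 3.1 The effect of one observation

In this subsection the state space is a product of finite subsets of $\mathbb R$, with largest element $\top$ and smallest element $\bot$. The distribution $\pi$ is positive and *attractive*, meaning that
$$\pi(s\vee s')\pi(s\wedge s')\ge\pi(s)\pi(s').$$
Its Gibbs sampler has generator $L$ and semigroup $P_t$. Fix a site $i$. For a positive function $w$ of $s_i$, let $L^w$ and $P_t^w$ correspond to the attractive distribution proportional to $w\pi$. Put $\operatorname{osc}\chi=\max\chi-\min\chi$.

Monotone coupling and reversibility give the following facts.

**(F1)** $P_t^w$ preserves increasing functions.

**(F2)** If $w'/w$ and $\chi$ are increasing, then $L^{w'}\chi\ge L^w\chi$ and $P_t^{w'}\chi\ge P_t^w\chi$.

**(F3)** If $G$ and $\chi$ are both increasing, or both decreasing, then $\pi(wG\,P_t^w\chi)$ decreases in $t$. Indeed, transitions join comparable states, so the Dirichlet form of $G$ and $P_t^w\chi$ is non-negative.

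**(F4)** $P_t(\top,\cdot)$ has the increasing density $P_t(\cdot,\top)/\pi(\top)$ with respect to $\pi$, and it decreases stochastically to $\pi$.

Let $\xi=E_0U^2$, where $E_0$ is standard exponential and $U$ is an independent uniform variable on $]0;1[$.

**Theorem 1.** *Let $S\sim\pi$, let $Y$ be an observation of $S_i$ satisfying (A), and let $P_t^Y$ be the Gibbs semigroup for $S$ given $Y$. For every increasing $\chi$, $t>0$ and $0<\delta<1/4$,*
$$\mathrm E\operatorname{osc}(P_t^Y\chi)\le\frac1{1-4\delta}\,\mathrm E\operatorname{osc}\big(P_{\delta^2\xi t/640}\,\chi\big).$$

*Proof.* By a *channel* we mean a family of positive Lebesgue densities $k(u|s_i)$ on $]0;1[$ with the likelihood ratio property in (A). The observation can be replaced by the channel $k(u|x)=f(y(u)|x)/f(y(u)|x_0)$, where $y(\cdot)$ is the quantile function under a fixed value $x_0$.

For an interval $I$, put $k_I=\int_Ik(u|\cdot)\,du$. Write $P^u_t$ and $P^I_t$ for the semigroups with weights $k(u|\cdot)$ and $k_I$. Averaging $k$ over each interval of a partition gives another channel.

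Let $\mu_\alpha^+$ and $\mu_\alpha^-$ be the laws at time $\xi/\alpha$ of the $L$-chain started from $\top$ and $\bot$. Let $F_\alpha^+\le F_\alpha^-$ be the resulting distribution functions of the channel output. Given $U$, the time $\xi/\alpha$ is exponential with rate $\nu=\alpha/U^2$. This rate has density $\frac12\sqrt\alpha\,\nu^{-3/2}$ on $]\alpha;\infty[$. Hence, for any non-negative function $d$,
$$\mathrm E\,d(\xi/\alpha')\le\sqrt{\alpha'/\alpha}\;\mathrm E\,d(\xi/\alpha),\qquad\alpha'\ge\alpha. \tag{3}$$
Lemma 2 in Appendix A states that, for $I=]u;u'[$ and all $\alpha,t>0$,
$$\mu_\alpha^+(k_I)\max P_{2t}^I\chi\le\mu_\alpha^+(k_I\chi)+\frac{80}{\alpha t}\big\{F_\alpha^-(u')-F_\alpha^+(u)\big\}\operatorname{osc}(P_t^I\chi). \tag{4}$$

Set $K_0=640/\delta^2$ and define
$$\mathcal D(t)=\sup_{k,\omega}\int_0^1\omega\big(k(u|\cdot)\big)\operatorname{osc}(P_t^u\chi)\,du .$$
The supremum is over all channels $k$ and all distributions $\omega$ lying stochastically between $\mu^-_{K_0/t}$ and $\mu^+_{K_0/t}$. This set of distributions contains $\pi$ and shrinks as $t$ increases. With
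$$\Delta(t)=(\mu^+_{K_0/t}-\mu^-_{K_0/t})(\chi)=\mathrm E\operatorname{osc}(P_{\xi t/K_0}\chi),$$
we shall prove that
$$(1-2\delta)\mathcal D(2t)\le \Delta(2t)+\delta\,\mathcal D(t). \tag{5}$$

Fix a channel, take $\alpha=K_0/(2t)$, and omit the subscript $\alpha$. Put $F=(1-\delta)F^++\delta F^-$, and use the same symbols for distribution functions and their measures. For $0<\zeta<1$, define $u_0=0$ and
$$F^+(u_{j+1})=1\wedge\{F(u_j)+\zeta\}.$$
Since $F\ge F^+$, the sequence reaches $1$ in finitely many steps. Let $I_j=]u_j;u_{j+1}[$. If $u_{j+1}<1$, then $\delta(F^--F^+)(u_{j+1})=F(I_j)-\zeta$. If $u_{j+1}=1$, then $(F^--F^+)(u_{j+1})=0$. In both cases,
$$F^-(u_{j+1})-F^+(u_j)\le F^+(I_j)+F(I_j)/\delta\le2F(I_j)/\delta. \tag{6}$$

For $p<1-\zeta$, pair $u=F^{-1}(p)$ with $u'=(F^+)^{-1}(p+\zeta)$. If $u\in I_j$, then $u'\ge u_{j+1}$, so the interval $I_l$ containing $u'$ lies to the right of $u$. By (F2), $\max P_{2t}^u\chi\le\max P_{2t}^{I_l}\chi$. Integration over $p$ gives
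$$\int\max P_{2t}^u\chi\;F(du)\le\sum_jF^+(I_j)\max P_{2t}^{I_j}\chi+\zeta\operatorname{osc}\chi .$$
By (4) and (6), the sum is at most
$$\mu^+(\chi)+\frac{160}{\delta\alpha t}\sum_jF(I_j)\operatorname{osc}(P_t^{I_j}\chi)\le\mu^+(\chi)+\frac\delta2\,\mathcal D(t).$$
The last inequality applies the definition of $\mathcal D(t)$ to the averaged channel and to $\omega_+=(1-\delta)\mu^++\delta\mu^-$. Letting $\zeta\to0$, and repeating the argument with all orders reversed, we obtain
$$\int\omega_+\big(k(u|\cdot)\big)\max P_{2t}^u\chi\,du\le\mu^+(\chi)+\frac\delta2\mathcal D(t),$$
$$\int\omega_-\big(k(u|\cdot)\big)\min P_{2t}^u\chi\,du\ge\mu^-(\chi)-\frac\delta2\mathcal D(t),$$
where $\omega_-=(1-\delta)\mu^-+\delta\mu^+$.

If $\omega$ lies between $\mu^-$ and $\mu^+$, then $\omega'=(1-2\delta)\omega+\delta\mu^++\delta\mu^-$ lies between $\omega_-$ and $\omega_+$. Both $\max P_{2t}^u\chi$ and $\min P_{2t}^u\chi$ increase with $u$, so the last two inequalities hold with $\omega'$ in place of $\omega_\pm$. Subtracting them and using $\omega'\ge(1-2\delta)\omega$ proves (5).

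By (3), $\Delta(t/2)\le\sqrt2\,\Delta(t)$. Since $\mathcal D\le\operatorname{osc}\chi$, iteration of (5) gives
$$\mathcal D(t)\le\frac{\Delta(t)}{1-2\delta}\sum_{l\ge0}\Big(\frac{\sqrt2\,\delta}{1-2\delta}\Big)^l\le\frac{\Delta(t)}{1-4\delta}.$$
Taking $\omega=\pi$ completes the proof. □

### 3.2 Geometric ergodicity of the Gibbs sampler

The following is our main result.

**Theorem 2.** *There is a universal constant $C$ with the following property. Assume (A) and (B), let $Y$ be generated by the model, and let $0<\epsilon<1$. With probability at least $1-\epsilon$, the Gibbs sampler for $\pi_Y$ satisfies (2) with*
$$\tau=(Cn\kappa/\epsilon)^{80\kappa(8+\log\kappa)}, \tag{7}$$
*and its spectral gap is at least $1/\tau$.*

*Proof.* Put
$$a=\frac1{8\kappa(8+\log\kappa)},\qquad N=Cn\kappa/\epsilon,\qquad M=N^2,\qquad T=N^{9/a},$$
so that $\tau=N^{10/a}$. The constant $C$ is taken large enough for the inequalities below.

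Let $\phi=\Sigma\mathbf 1=\sum_{l\ge0}B^l\mathbf 1$. Then $\phi_i\ge1$, $B\phi=\phi-\mathbf1$ and $\|\phi\|\le\kappa\sqrt n$. The *restricted model* is obtained by conditioning $S$ on the box $\mathcal B=\prod_i[-M\phi_i;M\phi_i]$. Let $o_i(t)$ be the difference between the expected values of coordinate $i$ at time $t$, for the restricted Gibbs sampler started from $M\phi$ and from $-M\phi$. It depends on the data and decreases in $t$.

We show that (I) $o_i(t)$ decays polynomially on average, (II) restricted chains can be coupled by time $T$, and (III) the restriction can be removed.

**Re (I).** First replace each side of $\mathcal B$ by an equally spaced grid containing its endpoints, with prior weights proportional to the Gaussian density. By (B), the prior and all posteriors are attractive.

At a site without data, the derivative of the conditional mean with respect to $\eta_i$ equals the conditional variance. A unit normal variable truncated to a bounded interval has variance less than one, and $\eta_i$ ranges over a compact set. The derivative is therefore at most one on all sufficiently fine grids.

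Let $O_i(t)$ be the supremum of $\mathrm E\,o_i(t)$ over all $f_1,\ldots,f_n$ satisfying (A), with data generated by the corresponding grid model. Let $\tilde o_j$ denote the value of $o_j$ after deletion of $Y_i$. The model without $Y_i$ is included in the supremum, so $\mathrm E\,\tilde o_j(r)\le O_j(r)$.

Put $\delta=1/(16\kappa)$, $\epsilon_0=\delta^2/640$ and $\sigma=\epsilon_0\xi t$. Theorem 1, applied conditionally on the other observations, gives
$$(1-4\delta)\,\mathrm E\,o_i(t)\le\mathrm E\,\tilde o_i(\sigma).$$
Site $i$ now has no data, so monotone coupling gives $\tilde o_i'\le-\tilde o_i+\sum_jb_{ij}\tilde o_j$. Given $U$, the time $\sigma$ is exponential with rate $\nu=1/(\epsilon_0tU^2)$. Integrate the differential inequality against $\nu e^{-\nu r}$ and use $\nu/(1+\nu)\le\nu^a$. This gives the coordinatewise inequality
$$(1-4\delta)\,O(t)\le\mathrm E\big[\nu^aO(0)+B\,O(\sigma)\big]. \tag{8}$$

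Fix $t_0$, and let $Z=\sup_{t\le t_0}t^a\|O(t)\|<\infty$. Since $O$ is decreasing, for $t\le t_0$ we have
$$t^a\|O(\sigma)\|\le Z\epsilon_0^{-a}(1\vee\xi^{-a}).$$
Both $\mathrm E(1\vee\xi^{-a})$ and $\mathrm E\,U^{-2a}$ are at most $\{(1-a)(1-2a)\}^{-1}\le(1-3a)^{-1}$. Thus (8) yields
$$(1-4\delta)(1-3a)\epsilon_0^a\,Z\le\|O(0)\|+(1-1/\kappa)Z .$$
The factor on the left is at least $1-4\delta-a\{3+\log(1/\epsilon_0)\}\ge1-1/(2\kappa)$. Hence $Z\le2\kappa\|O(0)\|$. As $O(0)=2M\phi$ and $t_0$ is arbitrary,
$$\|\mathrm E\,o(t)\|\le4M\kappa^2\sqrt n\;t^{-a}. \tag{9}$$

Now let the mesh tend to zero. For fixed data, the single-site distributions converge weakly, uniformly in $\eta_i$. Since only finitely many updates occur by time $t$, it follows that $o_i(t)$ converges. The density of the data converges pointwise. Fatou's lemma therefore gives (9) for the restricted model itself.

**Re (II).** The restricted versions of (1) with local means $\eta_i\le\eta_i'$ differ by an exponential tilt. Their total variation distance is at most $M\phi_i(\eta_i'-\eta_i)$. Their densities cross once, so a maximal coupling preserves the order.

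Use this coupling for the chains started from $s\in\mathcal B$ and from $M\phi$. By considering the last update of each site, we see that the probability that they differ at time $T$ is at most
$$ne^{-T/2}+M\sum_{i,j}\phi_ib_{ij}\,o_j(T/2). \tag{10}$$
By (9), the expectation of (10) in the restricted model is at most
$$ne^{-T/2}+8M^2\kappa^3nT^{-a}\le9N^{-2}.$$
So (10) is at most $1/32$, except with probability $288N^{-2}$.

**Re (III).** Return to the original model, and let $S$ be the vector which generated $Y$. Define $p_i^+$ and $p_i^-$ as the probabilities of $[Y_i;\infty[$ and $]-\infty;Y_i]$ under $f_i(\cdot|S_i)$. Each is less than $1/N$ with probability at most $1/N$. Also $\mathrm E\|S\|_1\le n\sqrt\kappa$, and $\|S\|_1\le N$ implies $S\in\mathcal B$. Hence, with probability at least $1-\epsilon$,

- $\|S\|_1\le N$;
- $p_i^\pm\ge1/N$ for all $i$;
- the quantity (10) is at most $1/32$.

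We work on this event.

For $S_i\le x\le x'$, assumption (A) gives
$$\frac{f_i(Y_i|x')}{f_i(Y_i|x)}\le\frac{\int_{[Y_i;\infty[}f_i(\cdot|x')}{\int_{[Y_i;\infty[}f_i(\cdot|x)}\le\frac1{p_i^+}\le N.$$
The ratio is likewise at most $N$ when $x'\le x\le S_i$. Compare the density (1) at points a distance $r$ apart, beyond $|\eta_i|\vee|S_i|$ on either side. A draw $X$ from (1) is seen to satisfy
$$\mathrm P\big(|X|>(|\eta_i|\vee|S_i|)+r\big)\le Ne^{-r^2/2},\qquad r\ge0. \tag{11}$$

When the current state is in $\mathcal B$, we have $|\eta_i|\vee|S_i|\le M\phi_i-M/2$. The original and restricted chains can therefore be made to agree up to time $T$, except with probability $nTNe^{-M^2/8}\le1/32$. Here we used $1/a\le N^2$. Together with (II), this gives
$$\|P_T^Y(s,\cdot)-P_T^Y(s',\cdot)\|_{\mathrm{TV}}\le1/8,\qquad s,s'\in\mathcal B. \tag{12}$$

Inequality (11) also gives $\mathrm E|X|\le|\eta_i|+c_i$, where $c_i=|S_i|+\sqrt N$ and $\|c\|\le2N$. The vector $e(t)$ of absolute first moments of the chain thus satisfies $e'\le-(I-B)e+c$. It follows that
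$$P_t^Y\|\cdot\|_1(s)\le\sqrt n\,e^{-t/\kappa}\|s\|_1+2N\kappa\sqrt n\le\sqrt n\,e^{-t/\kappa}\|s\|_1+M/16. \tag{13}$$
With $W(s)=\|s\|_1/M$, we obtain $P_T^YW\le W/8+1/16$, and hence $\pi_Y(W)\le1/14$. Moreover $\{W\le1\}\subseteq\mathcal B$.

Following Hairer and Mattingly (2011), give distinct states the distance $1+W(s)+W(s')$. A maximal coupling of $P_T^Y(s,\cdot)$ and $P_T^Y(s',\cdot)$ contracts this distance in expectation by the factor $5/8$. If $W(s)+W(s')>1$, the drift inequality suffices for this. Otherwise it is combined with (12).

If $|\chi|\le V$, then (13) gives $|P_r^Y\chi|\le MV$ for all $r$, so $P_r^Y\chi$ is $M^2$-Lipschitz for this distance. Consequently
$$|P_t^Y\chi(s)-\pi_Y(\chi)|\le M^2(5/8)^{\lfloor t/T\rfloor}\{1+W(s)+1/14\}\le4M^2V(s)e^{-t/(3T)},$$
which implies (2).

Finally, the likelihood is bounded, by continuity and the ratio bound above. So $V\in L^2(\pi_Y)$, and (2) gives $L^2$-convergence at rate $1/\tau$ for every bounded function. Bounded functions are dense in $L^2(\pi_Y)$, and the spectral theorem gives the bound on the gap. □

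*Remark 1:* The bound (7) does not involve the exponential family, the link, the covariates or $\beta$. The family and the link may vary from site to site, and they may depend on $n$.

*Remark 2:* Changing the signs of both $S_i$ and $Y_i$ preserves (A). It is therefore enough that (B) holds after sign changes. This includes every Gaussian Markov field on a tree.

Theorem 2 cannot be extended to all data, and a bound which is uniform over links must grow at least as a power of $n$.

**Proposition 1.** *There is a constant $c>0$ such that, for all large $n$, the following occur in binary GLMMs satisfying (B), with $\kappa\le2$ and a smooth strictly increasing link.*

*(a) For a link not depending on $n$ and the data $y=(1,\ldots,1)$, the Gibbs sampler has spectral gap at most $e^{-cn}$.*

*(b) For a link depending on $n$ and data generated by the model, the gap is at most $n^{-c}$ with probability tending to one.*

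*Proof.* See Appendix B. □

### 3.3 Random walk Metropolis and Langevin-Hastings

**Theorem 3.** *Assume (A) and (B). Suppose that all the functions $\ell(s)=\log f_i(y|s)$ are twice continuously differentiable, with*
$$(1+|s|)|\ell'(s)|\le H,\qquad|\ell''(s)|\le H. \tag{14}$$
*Put $\Lambda=1+Hn\kappa$ and $h=1/(4n\Lambda^2)$. On the event in Theorem 2, both algorithms of Section 2.2.2 have spectral gap at least $c_Hh/\tau$, where $c_H>0$ depends only on $H$.*

*Proof.* By Gaussian smoothing, $\ell$ is the sum of a function with second derivative bounded by $1/2$ and a function bounded by $2H^2$. The Bakry-Émery and Holley-Stroock criteria (Bakry *et al.*, 2014) show that the densities (1) have Poincaré constants bounded in terms of $H$. Combine this with the gap in Theorem 2 and with $\|K^{-1}\|^2\le2$. The conditional distribution of $\Gamma$ then has Poincaré constant $C_P\le C_H\tau$. By (14), each of $\|\nabla\Phi\|$, $1+\|\nabla^2\Phi\|$ and $|\gamma\cdot\nabla\Phi(\gamma)|$ is at most $\Lambda$.

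Theorem 17 of Andrieu and Power (2026) applies to any target whose log density has Hessian norm at most $\Lambda$. It bounds the random walk gap below by a universal multiple of
$$(1+\Lambda h)^{-n/2}\,\frac{h}{C_P(1+\Lambda h)+h}.$$
This proves the first case.

For Langevin-Hastings, put $\rho=1-h/2$ and write the proposal as $\gamma'=\rho\gamma+e$. Here $e=(h/2)\nabla\Phi(\gamma)+\sqrt hZ$, with $Z$ standard normal. The logarithm of the Hastings ratio is
$$\begin{aligned}&\frac h8\big(\|\gamma\|^2-\|\gamma'\|^2\big)+\big\{\Phi(\gamma')-\Phi(\gamma)\big\}-\frac12e\cdot\nabla\Phi(\gamma)\\&\qquad+\frac1{2\rho}\big\{(1-\rho^2)\gamma'-e\big\}\cdot\nabla\Phi(\gamma')+\frac h8\big(\|\nabla\Phi(\gamma)\|^2-\|\nabla\Phi(\gamma')\|^2\big).\end{aligned}$$
The first term is at least $-\|e\|^2/4$, because $\|\gamma'\|^2\le\rho\|\gamma\|^2+2\|e\|^2/h$. Passing through the point $\rho\gamma$ shows that the second is at least $-h\Lambda-\Lambda\|e\|$. The whole expression is therefore at least
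$$-\|e\|^2/4-3\Lambda\|e\|-3h\Lambda^2\ge-3-\|Z\|^2/(2n).$$

Thus the transition kernel dominates $e^{-4}$ times the Gaussian kernel with the proposal mean and covariance $\{hn/(n+1)\}I$. The Fisher information of this kernel with respect to $\gamma$ is at most $JI$, where $J=8/h$. Under such a domination, Theorem 2 of Andrieu and Power (2026) gives a gap of at least $\{2e^4(1+JC_P)\}^{-1}$. □

*Remark 3:* Condition (14) holds in examples (i) and (ii) when the offsets $d_i^{\mathrm T}\beta$ and the original conditional variances are bounded. In (ii), both misclassification probabilities must be positive and fixed. The score is then bounded, so the truncation of Christensen *et al.* (2001) can be taken to be inactive.

## 4 Monte Carlo likelihood and priors on the parameters

Let $\vartheta=(\beta,\Sigma)$, and let $\mathcal L_\vartheta(y)$ be the marginal density of the data. Inference requires simulation at parameter values which did not generate the data, and Theorem 2 gives no guarantee there. We avoid this difficulty by using a likelihood estimate which is itself a probability density in $y$. It is based on the factorisation into predictive densities used by Kong *et al.* (1994).

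For $i=1,\ldots,n$ and $r=1,\ldots,R$, run an independent Gibbs sampler from $0$ for time $t$, using only $y_1,\ldots,y_{i-1}$. Let $\eta^{i,r}$ be the final local mean at site $i$. With $\varphi$ denoting the standard normal density, set
$$\hat p_i(x)=\frac1R\sum_{r=1}^R\varphi(x-\eta^{i,r}),\qquad\hat{\mathcal L}_\vartheta(y)=\prod_{i=1}^n\int f_i(y_i|x)\hat p_i(x)\,dx .$$

**Theorem 4.** *Suppose that every parameter value satisfies (A), (B) and $\kappa\le\kappa_0$. For $0<\epsilon<1$, put $R=\lceil7n^2\kappa_0/\epsilon^2\rceil$ and $\epsilon'=\epsilon/(4nR)$. Let $t=\tau\log(\tau/\epsilon')$, where $\tau$ is given by (7) with $\kappa_0$ and $\epsilon'$.*

*(a) For every $\vartheta$, the expected total variation distance between the densities $\hat{\mathcal L}_\vartheta$ and $\mathcal L_\vartheta$ is at most $\epsilon$.*

*(b) Let $\vartheta$ have any proper prior, and let $Y$ be generated by the Bayesian model. Draw $\vartheta$ from the posterior computed with $\hat{\mathcal L}$, and then run the Gibbs sampler from $0$ for time $t$ on all the data. The expected total variation distance between the law of the result and the exact posterior of $(\vartheta,S)$ is at most $3\epsilon$.*

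*Proof.* For fixed random numbers, $\hat p_i$ depends only on $y_1,\ldots,y_{i-1}$, so $\hat{\mathcal L}_\vartheta$ is a density. Let $p_i$ be the exact density of $S_i$ given $Y_1,\ldots,Y_{i-1}$. Sequential maximal coupling bounds the distance in (a) by $\sum_i\mathrm E\|\hat p_i-p_i\|_{\mathrm{TV}}$, where the data are generated under $\vartheta$.

By Theorem 2, the law of each run is on average within $2\epsilon'$ of its target. Replacing all runs by exact draws thus costs at most $2nR\epsilon'=\epsilon/2$. For exact draws, $\hat p_i(x)$ has mean $p_i(x)$ and variance at most $p_i(x)/R$. The Cauchy-Schwarz inequality with weight $1+x^2$, together with $\mathrm E S_i^2\le\kappa_0$, gives
$$\mathrm E\|\hat p_i-p_i\|_{\mathrm{TV}}\le\frac1{2\sqrt R}\,\mathrm E\!\int\!\sqrt{p_i}\le\frac12\sqrt{\frac{\pi(1+\kappa_0)}R}\le\frac\epsilon{2n}.$$
This proves (a).

By (a), the exact and approximate joint laws of $(\vartheta,Y)$ are on average within $\epsilon$ of each other. Their conditional laws given $Y$ are then on average within $2\epsilon$. Under the exact joint law, the last run adds at most $2\epsilon'\le\epsilon$, by Theorem 2. □

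For fixed $\kappa_0$, one evaluation of $\hat{\mathcal L}_\vartheta$ requires $n$ one-dimensional integrals and an expected number of updates which is polynomial in $n/\epsilon$. For a prior on polynomially many parameter values, the whole procedure in (b) therefore has polynomial cost.

## 5 Discussion

The only property of the exponential family used for Theorem 2 is its monotone likelihood ratio. For data from the model, this property takes the place of log-concavity. Theorem 1 does not use Gaussianity, so it is also available for other attractive priors.

The exponent in (7) is far too large for choosing run lengths. It also grows with $\kappa$, so the bound is not polynomial for nearly intrinsic autoregressions. We do not know whether a bound polynomial in both $n$ and $\kappa$ holds. Our costs count a draw from the one-dimensional density (1) as one update.

Assumption (B) is essential to the proof. It holds for the exponential correlation function on the line, but in general not in the plane, and we do not know whether Theorem 2 holds without it. Finally, Theorem 4 gives a computational guarantee when $\beta$ and $\Sigma$ have priors. It does not assert geometric ergodicity of a joint chain for $(S,\beta,\Sigma)$, which is the question raised by Christensen *et al.* (2001, Section 5).

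## Appendix A

We use the notation of Section 3.1. Both lemmas have mirror versions, obtained by reversing all orders.

**Lemma 1.** *Let $w$ and $v$ be positive functions of $s_i$, with $w$ increasing and $v$ decreasing. Let $\psi$ be decreasing, with $\psi(\top)=0$ and $L^w\psi\le b$ for a constant $b\ge0$. Put $\bar v=\int_0^\infty\alpha e^{-\alpha r}P_r^wv\,dr$. Then*
$$\mu_\alpha^+(wv\psi)\le\frac{2b}\alpha\,\mu_\alpha^+(w)\max\bar v .$$

*Proof.* By (F4), the density $G$ of $\mu_\alpha^+$ is a mixture, over $\nu\ge\alpha$, of increasing densities $G_\nu$ satisfying
$$\nu G_\nu-LG_\nu=\nu\mathbf 1_\top/\pi(\top).$$
Since $\psi\ge0$, (F2) gives
$$\pi\{w\psi(\nu G_\nu-L^wG_\nu)\}\le\pi\{w\psi(\nu G_\nu-LG_\nu)\}=0 .$$
By reversibility, $\nu\pi(wG_\nu\psi)\le\pi(wG_\nu L^w\psi)\le b\,\pi(wG_\nu)$. Hence
$$\mu_\alpha^+(w\psi)\le(b/\alpha)\,\mu_\alpha^+(w). \tag{15}$$

The function $z=\max\bar v-\bar v$ is increasing, and it satisfies $0\le z\le\max\bar v$ and $v=\bar v+L^wz/\alpha$. Let $c(s,s')=w(s_i)\pi(s)L^w(s,s')$. This is symmetric, and off the diagonal it is non-negative and vanishes for incomparable states. Therefore
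$$\mu_\alpha^+\{w(\psi L^wz-zL^w\psi)\}=\sum_{s<s'}c(s,s')\{G(s)-G(s')\}\{\psi(s)z(s')-z(s)\psi(s')\}\le0 .$$
It follows that
$$\mu_\alpha^+(wv\psi)\le\mu_\alpha^+(w\bar v\psi)+\mu_\alpha^+(wzL^w\psi)/\alpha .$$
Bound the first term by (15) and the second by $L^w\psi\le b$. □

**Lemma 2.** *Inequality (4) holds for every channel, every interval $I=]u;u'[\,\subseteq\,]0;1[$, every increasing $\chi$, and all $\alpha,t>0$.*

*Proof.* Put $w=k_{]u;1[}$, $w_1=w-k_I$ and $v=k_I/w\le1$. By the likelihood ratio property, $w$ and $w_1$ are increasing and $v$ is decreasing. Define
$$A_\alpha=F_\alpha^-(u')-F_\alpha^+(u)=\mu_\alpha^+(w)-\mu_\alpha^-(w_1).$$
Then $A_\alpha\ge\mu_\alpha^+(w)-\mu_\alpha^-(w)$ and $A_\alpha\ge\mu_\alpha^-(k_I)$. By (3), $A_{\alpha'}\le\sqrt{\alpha'/\alpha}\,A_\alpha$ for $\alpha'\ge\alpha$.

We first bound the decreasing function $q(r)=\max P_r^wv$. We claim that, for $r>0$ and $\alpha'=16/r$,
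$$q(2r)\le2A_{\alpha'}/\mu_{\alpha'}^+(w)+q(r)/4. \tag{16}$$
If $\mu_{\alpha'}^-(w)\le\mu_{\alpha'}^+(w)/2$, the first term on the right is at least one, and (16) is clear. Otherwise set
$$\theta=\frac1r\int_r^{2r}P_x^wv\,dx,\qquad\psi_0=\theta(\bot)-\theta .$$
The function $\psi_0$ is increasing and vanishes at $\bot$. By (F2),
$$L\psi_0\le L^w\psi_0=(P_r^wv-P_{2r}^wv)/r\le q(r)/r .$$
Apply the mirror version of Lemma 1, with first weight $1$ and second weight $w$. As $\xi\le E_0$, the maximum of the resolvent average of $w$ is at most $\mu_{\alpha'}^+(w)$. This gives
$$\mu_{\alpha'}^-(w\psi_0)\le q(r)\mu_{\alpha'}^+(w)/8 .$$
By (F3), $\mu_{\alpha'}^-(w\theta)\le\mu_{\alpha'}^-(wv)\le A_{\alpha'}$. Adding the two inequalities, we obtain
$$\mu_{\alpha'}^-(w)\,q(2r)\le\mu_{\alpha'}^-(w)\,\theta(\bot)\le A_{\alpha'}+q(r)\mu_{\alpha'}^+(w)/8,$$
and (16) follows.

Let $q_0=A_\alpha/\mu_\alpha^+(w)$. For $r\le16/\alpha$ we have $\alpha'\ge\alpha$ and $\mu_{\alpha'}^+(w)\ge\mu_\alpha^+(w)$, so (16) gives
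$$q(2r)\le8q_0(\alpha r)^{-1/2}+q(r)/4 .$$
The finite number $Z=\sup_{r\le16/\alpha}\sqrt{\alpha r}\,q(r)$ thus satisfies $Z\le8\sqrt2q_0+\sqrt2Z/4$, whence $Z\le18q_0$. Since $q$ is decreasing, $q(r)\le18q_0\{(\alpha r)^{-1/2}+1/4\}$ for all $r$. Integration gives
$$\max\bar v\le\int_0^\infty\alpha e^{-\alpha r}q(r)\,dr\le40A_\alpha/\mu_\alpha^+(w). \tag{17}$$

Finally, put $\bar\chi=t^{-1}\int_t^{2t}P_r^I\chi\,dr$ and $\psi=\bar\chi(\top)-\bar\chi$. As $\psi$ is decreasing and $w/k_I$ is increasing, (F2) gives
$$L^w\psi\le L^{k_I}\psi=(P_t^I\chi-P_{2t}^I\chi)/t\le\operatorname{osc}(P_t^I\chi)/t .$$
By Lemma 1 and (17),
$$\mu_\alpha^+(k_I\psi)\le80A_\alpha\operatorname{osc}(P_t^I\chi)/(\alpha t).$$
By (F3), $\mu_\alpha^+(k_I\bar\chi)\le\mu_\alpha^+(k_I\chi)$. Adding these inequalities and using $\max P_{2t}^I\chi\le\bar\chi(\top)$ proves (4). □

## Appendix B

*Proof of Proposition 1.* Consider $m\ge400$ sites with $S_i=X+Z_i$, where $X\sim N(0,1/m)$ and the $Z_i$ are standard normal, all independent. The precision matrix is $I-\mathbf1\mathbf1^{\mathrm T}/(2m)$. So (B) holds, and after standardisation $\|B\|=(m-1)/(2m-1)<1/2$.

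Let $A$ exceed a sufficiently large universal constant, and take $\beta=0$. Choose $g^{-1}=F$ to be a smooth distribution function with positive derivative such that
$$F(0)\ge e^{-A^2/4},\qquad F(A-1)\le2e^{-A^2/4},\qquad F(A)\ge1/2 .$$
Given that all observations equal one, $X$ has density proportional to $Q(x)^m$, where
$$Q(x)=e^{A^2/4-x^2/2}\,\mathrm E F(x+Z_1).$$
Gaussian tail bounds give
$$Q(x)\le2e^{-x^2/2}+\exp\big\{A/2-\big(x-(A-1)/2\big)^2/4\big\}.$$
They also give $Q\ge1/4$ on $[0;1]$ and $Q\ge e^{-2A}$ on $[A/2;A/2+1]$. Thus $\int Q^m\le e^{Am}$, and $Q\le e^{-A^2/500}$ on $[0.2A;0.4A]$. It follows that:

- each of $[0;1]$ and $[A/2;A/2+1]$ has posterior probability at least $e^{-3Am}$;
- $[0.2A;0.4A]$ has posterior probability at most $e^{-mA^2/600}$;
- the data $(1,\ldots,1)$ have probability at least $e^{-mA^2/3}$.

Given $S$ and the data, $X\sim N(\bar S/2,1/(2m))$, where $\bar S$ is the average of the $S_i$. So $|X-\bar S/2|>A/20$ has posterior probability at most $2e^{-mA^2/400}$. The set $D=\{\bar S/2>0.3A\}$ and its complement therefore both have posterior probability at least $e^{-3Am}/2$.

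If an update of site $i$ crosses between $D$ and its complement, then one of the two states satisfies either $\bar S/2\in[0.25A;0.35A]$ or $|S_i|>mA/10$. The first event has posterior probability at most $3e^{-mA^2/600}$. The second has posterior probability at most
$$2e^{-m^2A^2/400+mA^2/3}\le2e^{-mA^2/2}.$$
The Dirichlet form of $\mathbf 1_D$ is thus at most $10me^{-mA^2/600}$, and the spectral gap is at most $e^{-mA^2/700}$.

For (a), fix $A$ and take $m=n$. For (b), take $m=400$ and $mA^2=\log n$. Use $\lfloor n/m\rfloor$ independent copies of the construction, and leave the remaining sites independent. Each copy has all observations equal to one with probability at least $n^{-1/3}$. With probability tending to one this happens for some copy, and the gap is then at most $n^{-1/700}$. □

## References

Altmeyer, R. (2022). Polynomial time guarantees for sampling based posterior inference in high-dimensional generalised linear models. arXiv:2208.13296.

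Andrieu, C. and Power, S. (2026). A direct approach to transferring Poincaré inequalities from diffusions to Markov chains. arXiv:2612.42881.

Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

Ascolani, F., Roberts, G. O. and Zanella, G. (2024). Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv:2403.09416.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and geometry of Markov diffusion operators*. Springer, Cham.

Bandeira, A. S., Maillard, A., Nickl, R. and Wang, S. (2022). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. arXiv:2209.02001.

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* **276**, 2582–2588.

Christensen, O. F., Møller, J. and Waagepetersen, R. P. (2001). Geometric ergodicity of Metropolis-Hastings algorithms for conditional simulation in generalised linear mixed models. *Methodol. Comput. Appl. Probab.* **3**, 309–327.

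Diggle, P. J., Tawn, J. A. and Moyeed, R. A. (1998). Model-based geostatistics (with discussion). *Appl. Statist.* **47**, 299–350.

El Alaoui, A., Eldan, R., Gheissari, R. and Piana, A. (2023). Fast relaxation of the random field Ising dynamics. arXiv:2311.06171.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 109–117. Birkhäuser, Basel.

Han, Y. (2026). Glauber dynamics for random field Ising models on bounded degree graphs and MLSI. arXiv:2605.02002.

Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* **104**, 1–19.

Kong, A., Liu, J. S. and Wong, W. H. (1994). Sequential imputations and Bayesian missing data problems. *J. Am. Statist. Assoc.* **89**, 278–288.

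Mossel, E. and Sly, A. (2013). Exact thresholds for Ising-Gibbs samplers on general graphs. *Ann. Probab.* **41**, 294–328.

Peres, Y. and Winkler, P. (2013). Can extra updates delay mixing? *Comm. Math. Phys.* **323**, 1007–1016.

Rebeschini, P. and van Handel, R. (2015). Phase transitions in nonlinear filtering. *Electron. J. Probab.* **20**, 1–46.

Roy, V. and Zhang, L. (2023). Convergence of position-dependent MALA with application to conditional simulation in GLMMs. *J. Comput. Graph. Statist.* **32**, 501–512.

Weitz, D. (2006). Counting independent sets up to the tree threshold. In *Proceedings of the 38th ACM Symposium on Theory of Computing*, 140–149.
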